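# On Exact Bound Substitution for MIR Inequalities of a Mixed Knapsack Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single knapsack row with $n$ bounded integer variables and $m$ continuous variables with constant bounds. Before a mixed integer rounding (MIR) inequality is generated from such a row, one bound of each continuous variable must be substituted. This choice is usually made by the closest-bound ("0.5") heuristic. We show that it can be made exactly. For MIR and multi-step MIR inequalities, and for mingling inequalities taken together with certain MIR inequalities, one of $m+1$ nested choices is always best. For a given divisor and a given complementation of the integer variables, a most violated MIR inequality is found in $\mathcal O((n+m)\log(n+1))$ time. We also determine the worst-case loss of the heuristic. With divisor $\delta$, it misses at most $\delta/8$ of the violation, half of the largest possible violation, and this bound is attained. Finally, separation becomes NP-hard if the complementation must also be chosen, or if all valid inequalities of the substituted row are allowed, in the latter case already with six binary variables.

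**Keywords:** Bound substitution · Cutting plane · Mingling · Mixed integer rounding · Separation algorithm

## 1 Introduction

Consider the mixed knapsack set

$$X=\Big\{(x,y)\in\mathbb Z^n\times\mathbb R^m:\ \sum_{j=1}^m y_j\le b+\sum_{i=1}^n a_ix_i,\ \ 0\le x\le h,\ \ 0\le y\le u\Big\},$$

where $a_i$ and $b$ are rationals of any sign, $u_j>0$ is rational, and $h_i$ is a positive integer. Any row of a mixed integer program, together with finite constant bounds on its variables, takes this form after an affine change of each variable.

Cuts for $X$ are usually generated in two stages. The first is *bound substitution*. It selects a set $S\subseteq M:=\{1,\dots,m\}$, measures $y_j$ from its upper bound for $j\in S$, and relaxes the other $y_j$ to zero. The result is

$$a^\top x+s_S\ge b_S,\qquad\text{where } s_S:=\sum_{j\in S}(u_j-y_j),\quad b_S:=\sum_{j\in S}u_j-b. \tag{1}$$

The second stage applies, with $t=b_S$ and $s=s_S$, an inequality that is valid for

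$$Z(t)=\{(x,s)\in\mathbb Z^n\times\mathbb R_+:\ a^\top x+s\ge t,\ 0\le x\le h\}.$$

It may first *complement* a set $U$ of integer variables, that is, replace $x_i$ by $h_i-x_i$ for $i\in U$. The standard choice is the mixed integer rounding (MIR) inequality [15,16] with a divisor $\delta>0$:

$$s+\sum_{i=1}^n\Big(\rho\Big\lfloor\frac{a_i}{\delta}\Big\rfloor+\min\{\rho,\,a_i\bmod\delta\}\Big)x_i\ \ge\ \rho\Big(\Big\lfloor\frac t\delta\Big\rfloor+1\Big),\qquad \rho=t\bmod\delta. \tag{2}$$

The set $S$ enters (2) through the remainder of a subset sum, so the best of the $2^m$ choices appears hard to find. Given a point $(\bar x,\bar y)$, Marchand and Wolsey [15] take the closest bounds, $S=\{j:\bar y_j/u_j>0.5\}$. Their procedure remains in use; see [10,20].

Exact selection is known in two special cases. For one integer variable with $\delta=a_1>0$, inequalities (2) are the residual capacity inequalities of Magnanti et al. [13], and Atamtürk and Rajan [2] separate them in linear time. Chen and Dai [5] treat binary variables with positive coefficients under a generalized upper bound (GUB) constraint. They separate their coefficient strengthening (CS) inequalities, a special case of (2), in $\mathcal O(\min\{n(m+n),\,n+m\log m\})$ time. In their experiments, exact selection finds considerably more cuts than the "0.5" rule.

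Other work concerns neighboring questions. For a fixed split disjunction, a most violated cut is obtained from a linear program; see Bonami [4]. Dash et al. [6] study the choice of parameters for two-step MIR inequalities once the base inequality is given. For integer variables without upper bounds, the $2^m$ relaxations (1) are known to yield the convex hull when $n=2$ [8] or when the coefficients are divisible [19].

The results of [5] raise the question of whether exact bound substitution depends on the GUB constraint at all. We show that it does not, and that it extends beyond one-step rounding. The reason is that the best violation is a convex function of the right-hand side $t$ once the trivial inequalities are included, although (2) is discontinuous in $t$. Our results are as follows.

- For every row, a best $S$ is one of the at most $m+1$ level sets of $\bar y_j/u_j$. This holds for MIR inequalities with at most $k$ steps [7,11], and for mingling inequalities [1] taken together with certain MIR inequalities (Theorem 1).
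- For given $\delta$ and $U$, inequalities (2) are separated exactly in $\mathcal O((n+m)\log(n+1))$ time. The algorithm generalizes those of [2,5] and improves the bound of [5] (Theorem 2). The logarithmic factor is necessary for algebraic computation trees (Proposition 3).
- For these MIR inequalities, with first divisor $\delta$, the "0.5" rule loses exactly $\delta/8$ of violation in the worst case, and every other fixed threshold is worse (Theorem 3). For (2), the bound $\delta/8$ persists when closest bounds also determine $U$ and the comparison is with the best pair $(S,U)$ (Theorem 4).
- Separation is NP-hard when $U$ must be chosen (Proposition 4). When all valid inequalities for $Z(t)$ are allowed, the choice of $S$ is NP-hard whenever convexity fails, which happens with six binary variables (Theorem 5).

We do not treat variable bounds or the aggregation of rows, and we report no computational experiments. Section 2 proves the level set property, Section 3 solves the separation problem, Section 4 analyzes the heuristic, and Section 5 gives the hardness results.

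**Assumptions and notations.** We write $w(S)=\sum_{j\in S}w_j$ and $c^+=\max\{c,0\}$. The point $(\bar x,\bar y)$ always lies in the linear relaxation $X_{\rm L}$ of $X$, and $\bar s_S$ is the value of $s_S$ at this point. As in [5], violations are measured with the coefficient of $s$ equal to one. The *level sets* are $T(\theta)=\{j\in M:\bar y_j/u_j>\theta\}$ for $\theta\in\mathbb R$. Running times count arithmetic operations, comparisons and floors.

## 2 Level set property

In this section, we first reduce the choice of $S$ to the convexity of a function of one variable. We then prove this convexity for the multi-step MIR and mingling inequalities.

A *family* assigns to each $t\in\mathbb R$ a set $\mathcal F(t)$ of affine functions $f$ such that $s\ge f(x)$ is valid for $Z(t)$. It always includes the *trivial* functions $0$ and $t-a^\top x$. Define

$$W(t)=\max_{f\in\mathcal F(t)}f(\bar x),\qquad V(S)=W(b_S)-\bar s_S.$$

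The maximum is attained for all families below. We call $W$ the *value function* of the family. The number $V(S)$ is the largest violation obtainable from $S$. The trivial functions alone give $W_0(t)=(t-a^\top\bar x)^+$, and $(\bar x,\bar y)\in X_{\rm L}$ implies

$$\bar s_S\ge W_0(b_S)\qquad\text{for all } S\subseteq M. \tag{3}$$

The first lemma is a well-known sorting argument; see, for example, [18].

**Lemma 1.** *If $W$ is convex, then $V$ attains its maximum at a level set.*

*Proof.* Let $S$ be a maximizer and let $\gamma$ be a subgradient of $W$ at $b_S$. For every $S'\subseteq M$,

$$V(S')\ge W(b_S)-\gamma u(S)+\sum_{j\in S'}\big(\bar y_j-(1-\gamma)u_j\big),$$

with equality for $S'=S$. The right-hand side is maximized by $S'=T(1-\gamma)$. □

The second lemma allows us to add inequalities that are defined only on an interval of right-hand sides.

**Lemma 2.** *Let $W:\mathbb R\to\mathbb R$ be convex. Let $v$ be convex and continuous on a compact interval $I$, with $v\le W$ at both ends of $I$. Then the function $\widetilde W$ equal to $\max\{W,v\}$ on $I$ and to $W$ elsewhere is convex.*

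*Proof.* The function $\widetilde W$ is continuous, and it is convex on $I$ and on the two remaining half-lines. It satisfies $\widetilde W\ge W$, with equality at each end of $I$. Hence the one-sided derivatives at each end satisfy $\widetilde W'_-\le W'_-\le W'_+\le\widetilde W'_+$. □

We now recall the multi-step MIR inequalities. Fix divisors $\delta=\delta_1,\delta_2,\dots,\delta_k>0$. For $1\le\ell\le k$, an *$\ell$-cell* is a vector $q\in\mathbb Z^\ell$ with

$$q_p\ge0\quad\text{and}\quad (q_p+1)\delta_p\le\delta_{p-1}\qquad\text{for } p=2,\dots,\ell.$$

Its interval is $I_q=\sum_p q_p\delta_p+[0,\delta_\ell]$. For $\ell\ge2$, this interval lies in that of the *parent* $(q_1,\dots,q_{\ell-1})$. For $t\in I_q$, put

$$\rho=t-\sum_{p=1}^{\ell}q_p\delta_p,\qquad R_p=\rho\prod_{i=p+1}^{\ell}(q_i+1)\quad(0\le p\le\ell).$$

Starting from $\mu_{\ell+1}(c)=c$, define

$$\mu_p(c)=R_p\lfloor c/\delta_p\rfloor+\min\{R_p,\ \mu_{p+1}(c\bmod\delta_p)\},\qquad p=\ell,\dots,1. \tag{4}$$

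The *$\ell$-step MIR inequality* is

$$s+\sum_{i=1}^n\mu_1(a_i)\,x_i\ge R_0. \tag{5}$$

For $t$ in the interior of $I_q$, this is the valid inequality of Kianfar and Fathi [11], written recursively. It reduces to (2) for $\ell=1$ and to the two-step MIR inequality of Dash and Günlük [7] for $\ell=2$. Validity at the ends of $I_q$ follows by continuity. The *$k$-step MIR family* consists of the trivial inequalities and all inequalities (5) with $\ell\le k$.

**Proposition 1.** *The value function $W$ of the $k$-step MIR family is convex. Moreover, $W=W_0$ outside the open interval*

$$J=(\bar q\delta,\ (\bar q+1)\delta),\qquad \bar q=\lfloor a^\top\bar x/\delta\rfloor.$$

*Proof.* Let $W_\ell$ be the value function when at most $\ell$ steps are allowed. The function $W_0$ is convex. Assume that $W_{\ell-1}$ is convex, and fix an $\ell$-cell $q$.

On $I_q$, every $R_p$ is affine in $t$. By (4) and downward induction on $p$, each $\mu_p(c)$ is concave and continuous in $t$ for fixed $c$. As $\bar x\ge0$, the function $v_q(t)=R_0-\sum_i\mu_1(a_i)\bar x_i$ is convex and continuous on $I_q$. Consider the two ends of $I_q$.

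(i) $\rho=0$. All $R_p$ and all of $\mu_1,\dots,\mu_\ell$ vanish, so $v_q=0$.

(ii) $\rho=\delta_\ell$. Then $\mu_\ell(c)=c$. If $\ell=1$, then $R_0=t$ and (5) is the row $s+a^\top x\ge t$. If $\ell\ge2$, the value of $\rho$ for the parent is $(q_\ell+1)\delta_\ell=R_{\ell-1}$. The parent thus has the same $R_0,\dots,R_{\ell-1}$, and (5) coincides with its inequality.

Hence $v_q\le W_{\ell-1}$ at both ends. By Lemma 2, adding $v_q$ to $W_{\ell-1}$ in the sense of that lemma gives a convex function. The pointwise maximum of these functions over all $\ell$-cells is $W_\ell$, which is therefore convex.

A multiple of $\delta$ is never interior to an interval $I_q$, so $W=W_0$ at all such multiples. Between consecutive multiples, $W_0$ is affine except possibly on $J$. Convexity and $W\ge W_0$ now give $W=W_0$ outside $J$. □

Mingling also uses the upper bounds of the integer variables. Choose any set of variables with positive coefficients, and number them so that $a_1\ge\dots\ge a_p>0$. For $1\le\ell\le p$, list $h_1$ copies of $a_1$, then $h_2$ copies of $a_2$, and so on up to $a_\ell$. Let $H$ be the length of this list and $A_e$ the sum of its first $e$ entries. For $a_i<0$, let $e_i$ be the least $e\le H$ with $a_i+A_e\ge0$, or $H$ if there is none. For $0\le t\le a_\ell$, the *mingling inequality* of Atamtürk and Günlük [1] is

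$$s+t\sum_{i\le\ell}x_i+\sum_{i>\ell:\,a_i>0}a_ix_i+\sum_{i:\,a_i<0}\big(\min\{t,\,a_i+A_{e_i}\}-te_i\big)x_i\ \ge\ t. \tag{6}$$

With complementation, these inequalities include the continuous cover inequalities of [14]; see [1]. Put $\delta_0=1+2\sum_i|a_i|h_i$. The *mingling family* consists of the trivial inequalities and, for each $\ell\le p$, inequality (6) and the MIR inequality with divisor $\delta_0$ and $U=\{1,\dots,\ell\}$.

**Proposition 2.** *The value function of the mingling family is convex.*

*Proof.* Complementation shifts $t$ by a constant and preserves the trivial inequalities. By Proposition 1, the trivial and MIR members of the family thus have a convex value function, being a maximum of convex functions. We add (6) for $\ell=1,\dots,p$ in turn. All coefficients in (6) are concave in $t$, so (6) contributes a convex function on $[0,a_\ell]$. By Lemma 2, it suffices to show that at both ends, (6) is already present.

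At $t=0$, the coefficient of $x_i$ in (6) is $0$ for $i\le\ell$. For the other variables, it is $a_i$ if $a_i\ge0$ and $\min\{0,a_i+A_H\}$ if $a_i<0$. Complementing $\{1,\dots,\ell\}$ gives the right-hand side $-A_H$, and (2) with $\rho=\delta_0-A_H$ is the same inequality.

At $t=a_\ell$, let $H'=H-h_\ell$. If $e_i>H'$, then $a_i+A_{e_i-1}<0$, and so $a_i+A_{e_i}<t$. The coefficient of $x_i$ is then

$$a_i+A_{e_i}-te_i=a_i+A_{H'}-tH',$$

which is its coefficient for $\ell-1$. The other coefficients agree as well. Hence (6) equals the inequality for $\ell-1$, or the row itself if $\ell=1$. □

Lemma 1 and Propositions 1–2 yield the main result of this section.

**Theorem 1.** *Complement any set $U$ of integer variables, and consider a $k$-step MIR family or a mingling family of the resulting row. Then $V$ attains its maximum over all $S\subseteq M$ at a level set.*

The level sets depend only on $\bar y$ and $u$. The same $m+1$ candidates therefore serve for all divisors and all sets $U$.

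## 3 Separation problem

In this section, the set $U$ and the divisors are given, and we may assume $U=\varnothing$. By Theorem 1, it suffices to sort the ratios $\bar y_j/u_j$ and to test each level set. This separates the $k$-step MIR family in $\mathcal O(m\log m+k^2mn)$ time and the mingling family in $\mathcal O(m\log m+mn^2)$ time. For inequalities (2), we obtain a faster algorithm by writing the violation as a maximum of linear functions, following the treatment of the CS inequalities in [5].

Let $r_i=a_i\bmod\delta$, and order the variables so that $r_1\le\dots\le r_n$. For $p=1,\dots,n+1$ and $S\subseteq M$, put

$$\lambda_p=\sum_{i=1}^n\Big\lfloor\frac{a_i}\delta\Big\rfloor\bar x_i-\bar q+\sum_{i\ge p}\bar x_i,\qquad \sigma_p=\sum_{i<p}r_i\bar x_i,\qquad \rho_S=b_S-\bar q\delta,$$

and

$$g_p(S)=\rho_S(1-\lambda_p)-\sigma_p-\bar s_S=g_p(\varnothing)+\sum_{j\in S}(\bar y_j-\lambda_pu_j).$$

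**Observation 1.** *The set $T_p:=T(\lambda_p)$ maximizes $g_p$. Moreover, $\lambda_1\ge\dots\ge\lambda_{n+1}$, and so $T_1\subseteq\dots\subseteq T_{n+1}$.*

**Lemma 3.** *(i) If inequality (2) for $S$ has violation $v>0$, then $v=g_p(S)$ for some $p$ with $0<\lambda_p<1$. (ii) If $0<\lambda_p<1$ and $g_p(S)>0$, then inequality (2) for $S$ has violation at least $g_p(S)$.*

*Proof.* We have $\sum_i\min\{\rho,r_i\}\bar x_i=\min_p\{\sigma_p+\rho\sum_{i\ge p}\bar x_i\}$. Thus the violation equals $\max_pg_p(S)$ whenever $0<\rho_S<\delta$.

Since $a^\top\bar x\le\delta(\bar q+\lambda_p)+\sigma_p$, inequality (3) gives $\sigma_p+\bar s_S\ge(\rho_S-\delta\lambda_p)^+$. Consequently,

$$g_p(S)\le\min\{\rho_S(1-\lambda_p),\ (\delta-\rho_S)\lambda_p\}. \tag{7}$$

In (i), Proposition 1 and (3) imply $b_S\in J$, that is, $0<\rho_S<\delta$. Hence $v=g_p(S)$ for some $p$, and (7) gives $0<\lambda_p<1$. In (ii), inequality (7) gives $0<\rho_S<\delta$, and the claim follows. □

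**Algorithm 1:** Exact bound substitution for the MIR inequalities (2)

*Input:* the set $X$, a divisor $\delta$, and a point $(\bar x,\bar y)\in X_{\rm L}$.

1. Compute $\bar q$, and sort the remainders $r_i$.
2. Compute $\lambda_p$ and $\sigma_p$ for $p=1,\dots,n+1$.
3. For each $j\in M$, find by bisection the least $p$ with $j\in T_p$, if any. Obtain all $u(T_p)$ and $\bar y(T_p)$ by prefix sums.
4. Among the indices with $0<\lambda_p<1$ and $g_p(T_p)>0$, choose one that maximizes $g_p(T_p)$, and return (2) for $S=T_p$. If there is no such index, report that no inequality is violated.

**Theorem 2.** *For given $\delta$ and $U$, Algorithm 1 finds a most violated inequality (2) over all $S\subseteq M$, or proves that none is violated, in $\mathcal O((n+m)\log(n+1))$ time. If the remainders are already sorted, $\mathcal O(n+m\log(\min\{n,m\}+1))$ time suffices.*

*Proof.* Correctness follows from Observation 1 and Lemma 3. Sorting takes $\mathcal O(n\log(n+1))$ time, the bisections take $\mathcal O(m\log(n+1))$ time, and the rest is linear. If $m<n$, the bisections can be replaced by sorting the ratios $\bar y_j/u_j$ and merging them with the $\lambda_p$. □

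*Remark 1.* For $n=1$ and $\delta=a_1$, the only relevant threshold is $\bar x_1-\lfloor\bar x_1\rfloor$, as in [2]. For the set of [5], take $\delta>\max_ia_i$. Then $\bar q=0$, $r_i=a_i$ and $\lambda_p=\sum_{i\ge p}\bar x_i$, which are the thresholds of [5]. The coefficients are presorted there, so the second bound of Theorem 2 applies.

The linear running time of [2] does not extend, even to the set of [5]. We use the theorem of Ben-Or [3]: an algebraic computation tree deciding membership in a subset of $\mathbb R^m$ with $C$ connected components has depth at least $c_1\log C-c_2m$, for absolute constants $c_1,c_2>0$.

**Proposition 3.** *Let $n$ be sufficiently large and divide $m$. An algebraic computation tree that decides whether some inequality (2) is violated has depth $\Omega(m\log n)$, even for CS inequalities under a GUB constraint.*

*Proof.* Take $b=0$, $u_j=h_i=1$, $a_i=im/n$, $\delta=m+1$ and $\bar x_i=1/n$. Put $y^*_j=|\{i:a_i\ge j\}|/n$. At $\bar x$, inequality (2) for $S$ reads $\bar y(S)\le y_1^*+\dots+y^*_{|S|}$.

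Suppose that $\bar y\ge0$ satisfies all these inequalities, and let $z$ be its nonincreasing rearrangement. Summation by parts gives $z^\top(y^*-z)\ge0$, and hence $\|y^*-z\|^2\le\|y^*\|^2-\|z\|^2$. Thus $\bar y$ is a permutation of $y^*$ if and only if $(\bar x,\bar y)\in X_{\rm L}$, $\|\bar y\|^2=\|y^*\|^2$, and no inequality is violated. The first two conditions are tested in $\mathcal O(m)$ operations. As $y^*$ has at least $(n!)^{m/n}$ distinct permutations, Ben-Or's theorem completes the proof. □

## 4 Worst-case results for the "0.5" heuristic

In this section, we determine how much violation is lost when the thresholds are fixed in advance. Let $0=\theta_0<\theta_1<\dots<\theta_K<\theta_{K+1}=1$ and $\Delta=\max_i(\theta_{i+1}-\theta_i)$. For $i=1,\dots,K$, let $S_i$ be any set with

$$T(\theta_i)\subseteq S_i\subseteq\{j:\bar y_j/u_j\ge\theta_i\}.$$

**Theorem 3.** *For the $k$-step MIR family with first divisor $\delta$,*

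$$\max_{S\subseteq M}V(S)\ \le\ \max\{0,V(S_1),\dots,V(S_K)\}+\frac{\delta\Delta}4 .$$

*For every choice of thresholds, the term $\delta\Delta/4$ cannot be decreased, even when $k=n=1$ and $m=2$.*

With $K=0$, we recover the familiar fact that no violation exceeds $\delta/4$. A single threshold $\theta$ has worst-case loss $\delta\max\{\theta,1-\theta\}/4$. This is smallest for $\theta=0.5$, where it equals $\delta/8$.

*Proof.* Define

$$L(t)=\max_{0\le\gamma\le1}\Big\{\gamma t+\min_{S\subseteq M}(\bar s_S-\gamma b_S)\Big\}.$$

This function is convex, its slopes lie in $[0,1]$, and $L(b_S)\le\bar s_S$ for every $S$. It therefore suffices to bound $W-L$. Taking $\gamma=0$ and $\gamma=1$ and using (3), we get $L\ge W_0$.

For $\gamma=1-\theta_i$, the inner minimum is attained by $S_i$. Hence, at $t_i:=b_{S_i}$, the function $L$ has value $\bar s_{S_i}$ and subgradient $1-\theta_i$. Note that $t_1\ge\dots\ge t_K$.

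Let $\eta=\max\{0,V(S_1),\dots,V(S_K)\}$. Then $W-L\le\eta$ at every $t_i$, and also outside $J$ by Proposition 1. The points $t_i$ cut $J$ into open intervals $(\alpha,\beta)$ of length at most $\delta$. On each of them, the slopes of $L$ lie in $[1-\theta_{i+1},1-\theta_i]$ for some $i\in\{0,\dots,K\}$.

Let $\widehat L$ be the chord of $L$ over $[\alpha,\beta]$. As $W$ is convex and $W\le L+\eta$ at both ends, we have $W\le\widehat L+\eta$ on $[\alpha,\beta]$. The usual chord estimate for convex functions (cf. [17]) gives

$$\widehat L(t)-L(t)=\frac{(t-\alpha)(\beta-t)}{\beta-\alpha}\left[\frac{L(\beta)-L(t)}{\beta-t}-\frac{L(t)-L(\alpha)}{t-\alpha}\right]\le\frac{\delta\Delta}4 .$$

This proves the inequality.

For sharpness, choose $\zeta<\zeta'$ inside a longest gap between thresholds. Consider the row $y_1+y_2\le\delta x_1$ with $u_1=u_2=\delta/2$ and $h_1=1$, at the point

$$\bar y_1=\zeta'\delta/2,\qquad \bar y_2=\zeta\delta/2,\qquad \bar x_1=(\zeta+\zeta')/2.$$

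Every $S_i$ is $\varnothing$ or $M$, so $b_{S_i}\in\{0,\delta\}$ and no cut is found. The set $\{1\}$ gives $y_1\le\delta x_1/2$. Its violation is $\delta(\zeta'-\zeta)/4$, which can be arbitrarily close to $\delta\Delta/4$. For the rule $S=T(0.5)$, the choice $\zeta=0$, $\zeta'=0.5$ attains $\delta/8$. □

The same constant covers the complementation of the integer variables.

**Theorem 4.** *Fix $\delta$, and let $v^*$ be the largest violation of an inequality (2) over all pairs $(S,U)$. If $v^*>\delta/8$, then the inequality for*

$$S_0=\{j:\bar y_j>u_j/2\},\qquad U_0=\{i:\bar x_i>h_i/2\}$$

*has violation at least $v^*-\delta/8$.*

*Proof.* For $\pi\in\mathbb Z^n$, write the row as

$$\delta z+\sum_{i=1}^n(a_i-\delta\pi_i)x_i-\sum_{j=1}^my_j\ge-b,\qquad z=\pi^\top x. \tag{8}$$

Regard $z$ as the only integer variable, and each other nonzero term as a continuous variable ranging over an interval. After an integer shift of $z$, which does not affect (2), this is a set of the form $X$.

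A pair $(S,U)$ selects the upper bounds of the variables in $S$ and $U$ and the lower bounds of the others. It thereby selects one end of each interval, which is a bound substitution for (8). Let $\tilde x$, $\tilde a$ and $\tilde\pi$ result from complementing $U$, so that $\tilde a_i=-a_i$ and $\tilde\pi_i=-\pi_i$ for $i\in U$. Put $\tilde t=b_S-\sum_{i\in U}a_ih_i$ and $\rho=\tilde t\bmod\delta$. The MIR inequality of (8) for this substitution is

$$s_S+\sum_{i=1}^n\big(\rho\tilde\pi_i+(\tilde a_i-\delta\tilde\pi_i)^+\big)\tilde x_i\ \ge\ \rho\big(\lfloor\tilde t/\delta\rfloor+1\big). \tag{9}$$

The coefficient of $\tilde x_i$ is minimized over $\tilde\pi_i\in\mathbb Z$ at $\lfloor\tilde a_i/\delta\rfloor$ or at $\lfloor\tilde a_i/\delta\rfloor+1$, and the minimum is its coefficient in (2). Hence the violation of (2) for $(S,U)$ is the maximum over $\pi$ of the violation of (9).

Now fix $\pi$ such that (9) has violation $v^*$ for some pair. The pair $(S_0,U_0)$ selects a closest end of every interval. Theorem 3, applied to (8) with $K=1$ and $\theta_1=0.5$, shows that (9) for $(S_0,U_0)$ has violation at least $v^*-\delta/8$. The same then holds for (2). □

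## 5 Hardness results

In this section, we show that two natural extensions of the separation problem are NP-hard. The first is the choice of $U$, for which Theorem 4 gives an additive guarantee. Related results are known for cover inequalities [12] and other knapsack cuts [9].

**Proposition 4.** *Given $X$, $\delta$ and a point of $X_{\rm L}$, it is NP-hard to decide whether (2) is violated for some $U$. This holds even if $m=0$ and all variables are binary.*

*Proof.* Take a subset sum instance with positive integers $w_1,\dots,w_p$ and target $D$, where $0<D<\omega:=1+\sum_iw_i$. Let $a_1,\dots,a_{2p}$ consist of the pairs $10^i\omega$ and $10^i\omega+w_i$ for $i=1,\dots,p$. Let $A$ be their sum, and put $B=\omega\sum_{i=1}^p10^i+D-1$. A subset with sum $B+1$ must contain exactly one number of each pair. It therefore exists if and only if the instance is solvable.

Take $\delta=4A$ and the row $\delta x_0+\sum_{i=1}^{2p}a_ix_i\ge A-B$. The point $\bar x_0=1/2$, $\bar x_i=a_i/(2B+4)$ lies in $X_{\rm L}$. Complementing $x_0$ does not change (2), as its coefficient is $\delta$. So let $U\subseteq\{1,\dots,2p\}$, with complement $C$. The new right-hand side is the integer $\tau=a(C)-B\in[-A,A]$.

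If $\tau=0$, inequality (2) is trivial. If $\tau<0$, its right-hand side is zero, the coefficient of $x_0$ is at least $3A$, and the negative coefficients sum to at least $-A$. Hence it is not violated.

If $\tau>0$, inequality (2) is $\tau x_0+\sum_{i\in C}\min\{\tau,a_i\}x_i\ge\tau$. Its violation, multiplied by $2B+4$, equals

$$\tau(2-\tau)+\sum_{i\in C}a_i(\tau-a_i)^+. \tag{10}$$

This is positive for $\tau=1$. For $2\le\tau\le10\omega$, the sum vanishes and (10) is nonpositive. For larger $\tau$, let $i\le p$ be maximal with $10^i\omega<\tau$. Pair $i$ contributes at most $\tau^2/2$ to the sum. The smaller pairs have total weight below $2\tau/9$, and the larger ones contribute nothing. The sum is thus below $13\tau^2/18<\tau(\tau-2)$. Consequently, (2) is violated exactly when $a(C)=B+1$. □

The second extension allows *all* valid inequalities $s\ge f(x)$ for $Z(t)$. Here the convexity condition of Lemma 1 marks the boundary between sorting and NP-hardness.

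**Theorem 5.** *Fix $a$, $h$ and a rational $\bar x$ with $0\le\bar x\le h$. Let $W$ be the value function of the family of all valid inequalities.*

*(i) If $W$ is convex, then $V$ is maximized by a level set for all $b$, $u$ and $\bar y$.*

*(ii) Otherwise, given $b$, $u$ and $\bar y$ with $(\bar x,\bar y)\in X_{\rm L}$, it is NP-hard to decide whether $V(S)>0$ for some $S$.*

*Case (ii) occurs for six binary variables with $a=(4,4,4,6,6,9)$ and $\bar x=(\tfrac13,\dots,\tfrac13)$.*

*Proof.* Part (i) is Lemma 1. For (ii), linear programming duality gives

$$W(t)=\min_\nu\sum_x\nu_x\,(t-a^\top x)^+, \tag{11}$$

where $\nu$ ranges over the probability distributions with mean $\bar x$ on the integer points of $[0,h]$. Only the finitely many extreme distributions matter. Thus $W$ is continuous and piecewise linear with rational data, its slopes lie in $[0,1]$, and it vanishes for all sufficiently small $t$. If $W$ is not convex, there are rationals $t^*$, $\gamma\in(0,1)$ and $\kappa,\epsilon>0$ with

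$$W(t^*+d)=W(t^*)+\gamma d-\kappa|d|\qquad\text{for } |d|\le\epsilon.$$

Take a partition instance with positive integers $w_1,\dots,w_p$ of even sum $2D$. For $j=1,\dots,p$, put $u_j=\epsilon w_j/D$ and $\bar y_j=(1-\gamma)u_j$. Add a variable $y_0$, whose bound $u_0$ is a large constant, and put

$$b=u_0+\epsilon-t^*,\qquad u_0-\bar y_0=W(t^*)-\gamma\epsilon-\kappa\epsilon/D.$$

The last quantity lies between $W(t^*-\epsilon)\ge0$ and $W(t^*)$, so $0\le\bar y_0\le u_0$.

If $0\notin S$, then $b_S\le t^*+\epsilon-u_0$. Hence $W(b_S)=0$ and $V(S)\le0$. If $S=\{0\}\cup S'$, then $b_S=t^*+d$ with $d=\epsilon(w(S')-D)/D$, and

$$V(S)=\frac{\kappa\epsilon}{D}\big(1-|w(S')-D|\big).$$

In particular $V(M)\le0$, which together with $W\ge W_0$ shows that the point satisfies the row. Moreover, some $V(S)$ is positive exactly when the partition instance is solvable.

It remains to check the example. The coefficients can be partitioned as $\{4,6\},\{4,6\},\{4,9\}$ and as $\{9\},\{4,4,4\},\{6,6\}$. The uniform distribution on the parts of either partition has mean $\bar x$. By (11), $W(10)=0$ and $W(12)\le1$.

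Every binary $x$ satisfies $|11-a^\top x|\ge1+x_6$. Indeed, $a^\top x$ is even if $x_6=0$, and it is $9$ or at least $13$ if $x_6=1$. Using $c^+=(c+|c|)/2$, we conclude that

$$s+2(x_1+x_2+x_3)+3(x_4+x_5)+4x_6\ge6 \tag{12}$$

is valid for $Z(11)$. Therefore $W(11)\ge2/3>(W(10)+W(12))/2$. □

*Remark 2.* Inequality (12) is the MIR inequality with $\delta=2$, except that the coefficient of $x_6$ has been lowered from $5$ to $4$. Thus the level set property of Theorem 1 can be lost by lifting a single coefficient exactly.

## References

1. Atamtürk, A., Günlük, O.: Mingling: mixed-integer rounding with bounds. Mathematical Programming **123**(2), 315–338 (2010)
2. Atamtürk, A., Rajan, D.: On splittable and unsplittable flow capacitated network design arc-set polyhedra. Mathematical Programming **92**(2), 315–333 (2002)
3. Ben-Or, M.: Lower bounds for algebraic computation trees. In: Proceedings of the 15th ACM Symposium on Theory of Computing, pp. 80–86 (1983)
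4. Bonami, P.: On optimizing over lift-and-project closures. Mathematical Programming Computation **4**(2), 151–179 (2012)
5. Chen, W.K., Dai, Y.H.: On the mixed 0-1 knapsack set with a GUB constraint. Manuscript
6. Dash, S., Goycoolea, M., Günlük, O.: Two-step MIR inequalities for mixed integer programs. INFORMS Journal on Computing **22**(2), 236–249 (2010)
7. Dash, S., Günlük, O.: Valid inequalities based on simple mixed-integer sets. Mathematical Programming **105**(1), 29–53 (2006)
8. Dash, S., Günlük, O., Wolsey, L.A.: The continuous knapsack set. Mathematical Programming **155**, 471–496 (2016)
9. Del Pia, A., Linderoth, J., Zhu, H.: On the complexity of separating cutting planes for the knapsack polytope. Mathematical Programming **206**, 33–59 (2024)
10. Eifler, L., Gleixner, A.: Safe and verified Gomory mixed integer cuts in a rational MIP framework. arXiv:2303.12365 (2023)
11. Kianfar, K., Fathi, Y.: Generalized mixed integer rounding inequalities: facets for infinite group polyhedra. Mathematical Programming **120**(2), 313–346 (2009)
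12. Klabjan, D., Nemhauser, G.L., Tovey, C.: The complexity of cover inequality separation. Operations Research Letters **23**, 35–40 (1998)
13. Magnanti, T.L., Mirchandani, P., Vachani, R.: The convex hull of two core capacitated network design problems. Mathematical Programming **60**, 233–250 (1993)
14. Marchand, H., Wolsey, L.A.: The 0-1 knapsack problem with a single continuous variable. Mathematical Programming **85**(1), 15–33 (1999)
15. Marchand, H., Wolsey, L.A.: Aggregation and mixed integer rounding to solve MIPs. Operations Research **49**(3), 363–371 (2001)
16. Nemhauser, G.L., Wolsey, L.A.: A recursive procedure to generate all cuts for 0-1 mixed integer programs. Mathematical Programming **46**, 379–390 (1990)
17. Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing **48**, 337–361 (1992)
18. Shen, Z.J.M., Coullard, C., Daskin, M.S.: A joint location-inventory model. Transportation Science **37**(1), 40–55 (2003)
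19. Wolsey, L.A., Yaman, H.: Continuous knapsack sets with divisible capacities. Mathematical Programming **156**, 1–20 (2016)
20. Xu, L., Mexi, G., Bestuzheva, K.: Sparsity-driven aggregation of mixed integer programs. arXiv:2502.01192 (2025)
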